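# Facilitation and change-point inference can turn attraction into repulsion two trials back

Claude

*Autonomous unpublished manuscript*

## Summary

Responses in visual working memory tasks are drawn toward the preceding target. Kilpatrick (2017) explained this interference with two linked models: an observer who expects the target distribution to change, and a ring network with short-term facilitation. We ask what such models do with older targets, and prove that both can be repelled by them.

We first test an exact Bayesian observer on independent uniform targets. If its predictive kernel has short enough range, the outermost influence of the target $k$ trials back alternates in sign with $k$, at every change rate. In the limit of rapid change, a raised cosine is the only single-peaked kernel that attracts at all lags.

We then study a noise-free network with a firing threshold, connectivity that decreases with distance, and a reset between trials. A single preceding target never repels. Yet the same alternation occurs whenever the bump is narrow, its edges inhibit one another, and it reaches its greatest width at only one time. When narrow bumps settle during long delays, the $k$-back bias curve changes sign at least $k-1$ times. In the low-dimensional cosine model, in the limit of long intertrial intervals, two-back repulsion occurs exactly when the bump half-width is below a critical value of about $66.17^\circ$.

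**Keywords:** working memory; serial dependence; short-term facilitation; change-point inference; bump attractor

## Introduction

In delayed-response tasks, a remembered angle can be read from the position of a bump of persistent cortical activity [1]. Reports err toward the previous target, and this bias grows with the delay and shrinks with the intertrial interval [2]. Kilpatrick [3] gave two accounts of it. An observer who expects occasional changes in the environment predicts that the next target will lie near the last one. A network with short-term facilitation (STF) can store that prediction in its synapses, which then pull on the next bump.

Related work associates each direction of bias with its own mechanism. Facilitation of excitatory synapses attracts bumps, and depression repels them [4–6]. A recent model obtains both biases by combining a facilitating layer with a depressing one [7]. Change-point observers in categorical tasks behave like exponential filters, so older stimuli simply count for less [8,9]. Repulsion from older stimuli has been explained by adding efficient encoding to Bayesian decoding [10].

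Does an older target really act like a weaker copy of the last one? Two simplifications in [3] leave this question open. The observer does not use the targets to judge whether a change has occurred. The reduced network places each synaptic trace at the presented target, although the bump has moved. Both steps remove a way for one trial to alter what the next trial passes on.

We restore this relay and find that it can reverse the bias. For the observer, repulsion follows from a short-range kernel or, when change is rapid and the lag is large, from any higher harmonic in a single-peaked kernel. For a noise-free network with narrow bumps, it follows from lateral inhibition under a nondegeneracy condition. Our main network results concern the full nonlinear field equations and need neither weak facilitation nor a separation of timescales.

## Results

### Interference from older targets

Angles are in radians. Unless stated otherwise, the targets $\theta_1,\theta_2,\dots$ are independent and uniform. If $r_n$ is the response and $e_n=r_n-\theta_n$ its error, the $k$-back bias curve is
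$$B_k(\phi)=\mathrm E[\,e_n\mid \theta_{n-k}-\theta_n=\phi\,],\qquad n>k .$$
This is an odd function. On $(0,\pi)$, positive values mean attraction and negative values mean repulsion. Our results are uniform in $n$, which we omit from the notation. All proofs are in Methods.

### Exact inference can be repelled by older targets

As in [3], the observer believes that targets are drawn from an unknown density $s$, which is redrawn from a prior with probability $\epsilon\in(0,1)$ between trials. Put $\eta=1-\epsilon$. Densities are taken relative to $d\theta/2\pi$. The prior is invariant under rotations and reflections, and is supported on continuous densities with a common bound. Writing $\langle\cdot\rangle$ for the prior average, define the predictive kernel and its Fourier coefficients by
$$f(\theta-\theta')=\langle s(\theta)s(\theta')\rangle,\qquad f_m=\frac1{2\pi}\int f(\phi)\cos m\phi\,d\phi .$$

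Let $\Lambda_n(s)$ be the belief before trial $n$, relative to the prior. The exact change-point update [11] and the predictive density $L_n$ are
$$\Lambda_1=1,\qquad L_n(\theta)=\langle \Lambda_n\,s(\theta)\rangle,\qquad \Lambda_{n+1}=\epsilon+\eta\,\frac{\Lambda_n\,s(\theta_n)}{L_n(\theta_n)} .\tag{1}$$
The mean prediction at distance $\phi$ from the $k$-back target exceeds the uniform density by
$$P_k(\phi)=\mathrm E\,L_n(\theta_{n-k}-\phi)-1 .$$
In [3], memories drift toward higher predicted density. We therefore say that this target *attracts* if $P_k$ is nonincreasing on $[0,\pi]$, and *repels* otherwise. The kernel has *range* $R$ if it is positive exactly for $|\phi|<R$.

**Theorem 1.**

**(a) Any change rate.** *Let $f$ have range $R$, with $k\ge2$ and $kR\le\pi$. Then $P_k$ has zero integral, vanishes on $[kR,\pi]$, and has strict sign $(-1)^{k-1}$ on $((k-1)R,kR)$. In particular, the $k$-back target repels.*

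**(b) Rapid change.** *For any $f$ and fixed $k$, as $\eta\to0$, $\eta^{-k}P_k$ converges uniformly to*
$$P_k^*(\phi)=2\sum_{m\ge1}f_m(1-f_m)^{k-1}\cos m\phi .\tag{2}$$
*If $f$ is $C^1$ with range $R\le\pi/k$, the derivative of $P_k^*$ changes sign at least $k-1$ times on $(0,\pi)$.*

**(c) Kernels that always attract.** *Let $f$ be nonconstant and nonincreasing on $[0,\pi]$. If $f=1+2f_1\cos\phi$, every $P^*_k$ attracts. Otherwise $P_k^*$ repels for all large $k$, and for every $k\ge2$ if $f_1+f_2\ge1$.*

The last condition holds for a wrapped Gaussian kernel with standard deviation at most $45^\circ$.

The mechanism is explaining away. A target close to its predecessor is probably not the start of a new environment. It then gives less reason to expect targets on its far side, so the predecessor lowers the prediction there.

### A single preceding target never repels the network

We use the network of [3] without noise. On trial $n$, for $0\le t\le T=T_C+T_D$,
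$$\begin{aligned}\tau_u\,\partial_tu&=-u+w*[(1+q)F(u)]+I(x-\theta_n)\mathbf 1_{t<T_C},\\ \tau\,\partial_tq&=-q+\beta F(u)(q_+-q).\end{aligned}\tag{3}$$
Here $u$ is synaptic input, $q$ is facilitation, $*$ is convolution in $x$, and all parameters are positive. We make three assumptions.

- The connectivity is $w(x)=W(\cos x)$, where $W$ is $C^1$ and $W'>0$ on $[-1,1]$. This includes a cosine with uniform inhibition.
- The rate $F$ is bounded and $C^2$. It vanishes up to a threshold $\kappa>0$, and $F'>0$ above it.
- The cue $I$ is even and $C^1$, with $I'<0$ on $(0,\pi)$.

Each trial starts from $u=0$. Its initial value of $q$, the *incoming trace*, is $\delta=e^{-T_I/\tau}$ times the final value on the previous trial, where $T_I$ is the intertrial interval. The first trace is zero. The error is the circular mean
$$e_n=\arg\int e^{i(x-\theta_n)}u(x,T)\,dx,$$
set to zero if the integral is a nonpositive real number.

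A neuron is *active* when $u>\kappa$. The *isolated trial* $(u^\circ,q^\circ)$ has target $0$ and no incoming trace. At each time its active neurons form an arc centered at $0$. Let $A$ be the greatest half-width of this arc during the trial, and assume $0<A<\pi$.

**Theorem 2.** *In a session of two trials with $\Delta=\theta_1-\theta_2\in(0,\pi)$, we have $0\le e_2<\Delta$. Moreover, $e_2>0$ exactly when $\Delta<2A$.*

The response neither moves away from the first target nor overshoots it. Repulsion in this network requires at least three trials.

### Lateral inhibition reverses the bias at each relay

Suppose a trace touches the right edge of a bump. It raises the output of that edge, which inhibits the left edge. The bump then leaves a weaker trace on its left, and pulls less on a later bump there. Repeating this step alternates the sign.

**Theorem 3.** *Let $k\ge2$, $2kA<\pi$ and $w(2A)<0$. Suppose the isolated trial reaches half-width $A$ at only one time. Then the following hold for every spacing $d<2A$ sufficiently close to $2A$.*

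**(a) Any intertrial interval.** *Present the targets $kd,(k-1)d,\dots,d,0$ to a network at rest. The last error, minus its value when the first cue is withheld, has strict sign $(-1)^{k-1}$.*

**(b) Random targets.** *If the intertrial interval is long enough, then $(-1)^{k-1}B_k(kd)>0$. In particular, the two-back curve has a repulsive part.*

These hypotheses place no further restriction on the delay, the time constants or the strength of facilitation. The inequality $w(2A)<0$ has the form of Amari's stability condition for a high-gain bump [12]. The inhibition that keeps a bump from spreading is thus also what reverses the bias.

### Long delays balance attraction against repulsion

Theorem 3 concerns the outer edge of the curve, where the bias is small. For long delays we can compute the whole curve.

Say that the network *settles* if there is a nonconstant stationary solution $(U,Q)$ with the following property. For every continuous incoming trace $0\le p\le\delta q_+$, the solution with target $0$ converges during an unlimited delay to a translate $(U,Q)(x-\vartheta(p))$. The convergence must be exponential and uniform in $p$. We normalize $\vartheta(0)=0$.

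Settling holds at long intertrial intervals whenever the isolated trial converges to a linearly stable bump, and Methods gives examples with arbitrarily narrow bumps. Let $A_\infty$ be the supremum of the isolated half-width over all times, and put
$$b(\Delta)=\vartheta\big(\delta Q(\cdot-\Delta)\big).$$

**Theorem 4.** *Suppose the network settles, $k\ge2$ and $2(k+1)A_\infty<\pi$. As $T_D\to\infty$, the curves $B_k$ converge, uniformly in $\phi$ and $n\ge k+2$, to*
$$B_k^\infty(\phi)=\mathrm E\,b\Big(\phi+b(\Delta_0)-\sum_{j=1}^{k-1}\big[\Delta_j-b(\Delta_j)\big]\Big),\tag{4}$$
*where the $\Delta_j$ are independent and uniform. This limit is not identically zero, and*
$$\int_0^\pi\phi^{2j+1}B_k^\infty(\phi)\,d\phi=0,\qquad j=0,\dots,k-2 .\tag{5}$$
*For all sufficiently long delays, $B_k$ changes sign at least $k-1$ times on $(0,\pi)$.*

For $k=2$, Eq. (5) says that attraction and repulsion cancel exactly when each is weighted by angular distance. The number of forced sign changes is the same as for the observer in Theorem 1(b).

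### Bump width sets a sharp threshold in the low-dimensional model

For wider bumps we use the reduction in [3], derived for cosine connectivity and a step firing rate. A trace at offset $\Delta$ pulls a bump of half-width $a\in(0,\pi/2)$ with velocity
$$g(\Delta)=g_0\,\mathrm{sign}(\Delta)\,[\cos(|\Delta|-a)-\cos a]\quad\text{for }|\Delta|<2a,$$
where $g_0>0$, and $g=0$ elsewhere on the circle.

We keep every earlier trace at the position where it was left. With $\rho=e^{-T/\tau}$, the bump position $\theta$ and the center $\xi$ of its growing trace obey, on trial $n$,
$$\begin{aligned}\dot\theta&=(1-\rho)e^{-t/\tau}\sum_{j<n}\delta^{n-j}\rho^{n-j-1}g(\xi_j-\theta)+(1-e^{-t/\tau})\,g(\xi-\theta),\\ \tau\dot\xi&=(1+\beta)(\theta-\xi).\end{aligned}\tag{6}$$
Both variables equal $\theta_n$ at $t=T_C$. The response is $\theta(T)$, and $\xi_n=\xi(T)$.

**Theorem 5.** *For Eq. (6) there are constants $\alpha,\gamma>0$ such that, for every $k\ge1$,*
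$$\lim_{\delta\to0}\delta^{-k}B_k=\alpha\Big(\rho+\frac{\gamma}{2\pi}\,g'*\Big)^{k-1}g\tag{7}$$
*pointwise. The limiting two-back curve is negative somewhere on $(0,\pi)$ if and only if $a<a_c$, where*
$$4a_c-\pi=2\sin2a_c,\qquad a_c\approx66.17^\circ .$$
*If $a<\pi/3$, it is negative throughout $2a<\phi<\min(4a,\,2\pi-4a)$.*

In Eq. (7), $\rho$ describes passive decay and the convolution describes the relay. The threshold does not depend on their relative size. It is therefore independent of the delay and of the strength and timescale of STF. The example simulated in [3] has $a$ close to $90^\circ$, on the attractive side of the threshold.

## Discussion

For short-range kernels and narrow bumps, the link between inference and facilitation extends beyond one trial. Under the hypotheses above, both models alternate in sign at the edge of their range, and both acquire more lobes as the lag grows. Their curves need not agree quantitatively, since Eqs. (2) and (7) filter the one-back curve differently.

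### Experimental predictions

Older-trial curves should be fitted with a shape that allows an outer lobe of opposite sign. In Eq. (7) with $a\le45^\circ$, the relayed part of the two-back curve has a repulsive lobe between one third and one half as high as its attractive lobe. A rescaled one-back curve cannot capture this.

Equally spaced triples give a more direct test. In the long-delay limit, the first of the targets $2d,d,0$ changes the last response by $b(d+b(d))-b(d)$. This is negative on the falling side of $b$. For illustration, a bias of $3^\circ$ and a local slope of $-0.2$ give a shift of about $-0.6^\circ$.

### Relation to other history biases

That biases can pass through successive decisions was proposed by Pascucci et al. [13], and methods exist for separating stimulus and response effects [14]. Equations (4) and (5) give the shape that this relay imposes on older-trial curves in a settling network.

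The closest precedent for Eq. (2) is the exponential-filter approximation of Yu and Cohen [8], which Ryali, Reddy and Yu [9] derived by expanding in the same small parameter. For exchangeable categories, all nonconstant modes decay at one rate. On a circle they decay at different rates, which is why the shape changes.

The repulsion we prove at two trials back lies on the flanks of the curve. We do not claim that it explains the long-lasting repulsion in [10]. Theorem 2 also shows that one preceding target cannot produce the peripheral one-back repulsion of [15] in this class of networks.

### Conclusions

A repulsive lobe in an older-trial curve does not by itself imply depression, adaptation or efficient coding. It can arise from the same facilitation, or the same inference, that produces attraction. Our network theorems assume a hard threshold, a complete reset and no noise. How much noise the outer lobes can tolerate remains open.

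## Online Methods

When studying lag $k$, we relabel trials $n-k,\dots,n$ as $0,\dots,k$. The *steps* are the differences $\theta_{j-1}-\theta_j\in(-\pi,\pi]$, for $1\le j\le k$. The letters $C$ and $c_0$ denote positive constants that may change between uses.

### Inference at an arbitrary change rate

We prove Theorem 1(a). Set $\theta_k=\theta_0-\phi$. Compare Eq. (1) with an observer, marked by tildes, who starts afresh on trial $1$, so $\tilde\Lambda_1=1$. The density $\tilde L_k$ does not depend on the uniform angle $\theta_0$, and hence
$$P_k(\phi)=\mathrm E\,[L_k(\theta_k)-\tilde L_k(\theta_k)].\tag{8}$$

If two angles are at least $R$ apart, then $s(\theta)s(\theta')=0$ for almost every $s$. Suppose step $j$ has length at least $R$. If $j<k$, Eq. (1) gives $\Lambda_{j+1}=\tilde\Lambda_{j+1}=\epsilon+\eta s(\theta_j)$, and the observers agree from then on. If $j=k$, both predictions in Eq. (8) equal $\epsilon$. Only sequences with every step shorter than $R$ contribute, so $P_k=0$ on $[kR,\pi]$.

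Now let $(k-1)R<\phi<kR$. The contributing sequences have positive probability, and their steps sum to $\phi$. Any two consecutive steps therefore sum to a number in $(R,2R)$, which gives $s(\theta_{j-1})s(\theta_{j+1})=0$. Equation (1) reduces to
$$L_{j+1}(\theta_{j+1})=\epsilon+\frac{\epsilon\eta\,f(\theta_j-\theta_{j+1})}{L_j(\theta_j)},\qquad1\le j<k .$$
The fresh observer obeys the same recursion with the starting value replaced by $\epsilon$. The true starting value $L_1(\theta_1)$ exceeds $\epsilon$, because $\Lambda_0\ge\epsilon$ and $f(\theta_0-\theta_1)>0$. Each of the $k-1$ updates is strictly decreasing, which gives the sign $(-1)^{k-1}$.

Finally, $P_k$ is even and has zero integral, since $L_k$ is a density. It is nonzero and vanishes at $\pi$, so it cannot be nonincreasing on $[0,\pi]$. ∎

### Counting sign changes

The following classical moment argument serves both models.

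**Lemma 1.** *On the real line, let $h$ be a continuous odd function, $\nu$ an even probability measure, and $\mu$ an even finite signed measure of mass zero. Suppose all three are nonzero and compactly supported. Then $H=h*\nu*\mu^{*(k-1)}$ is nonzero, its odd moments through order $2k-3$ vanish, and it changes sign at least $k-1$ times on $(0,\infty)$.*

*Proof.* The Fourier transforms of the factors are nonzero entire functions, so their product is nonzero. It vanishes at the origin to order at least $1+2(k-1)$, which gives the moments. If $H$ had only $l\le k-2$ sign changes, we could choose points $\phi_i$ so that $\phi\prod_{i=1}^l(\phi^2-\phi_i^2)\,H(\phi)$ had one sign. Its integral would be zero, a contradiction. ∎

### Inference in a rapidly changing environment

We prove Theorem 1(b,c). For small $\eta$, Eq. (1), the bound on $s$ and $L_j\ge\epsilon$ give $\Lambda_j\le2$ by induction. Hence $\Lambda_j$ and $L_j$ equal $1+O(\eta)$ uniformly. The difference $D_j=\Lambda_j-\tilde\Lambda_j$ satisfies
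$$D_1=\eta\,(s(\theta_0)-1)+O(\eta^2),\qquad D_{j+1}=\eta\,s(\theta_j)\big[D_j-\langle D_js(\theta_j)\rangle\big]+O(\eta^2\|D_j\|_\infty).$$
In particular $D_j=O(\eta^j)$.

Put $d_j(\theta)=\mathrm E[\langle D_js(\theta)\rangle\mid\theta_0]$. Multiply the recursion by $s(\theta)$ and average over the prior and the targets. Since $\theta_j$ is uniform and independent of $D_j$,
$$d_1=\eta\,(f(\cdot-\theta_0)-1)+O(\eta^2),\qquad d_{j+1}=\eta\Big(d_j-\frac{f*d_j}{2\pi}\Big)+O(\eta^{j+2}).$$
Together with Eq. (8), this proves Eq. (2).

For the sign changes, apply Lemma 1 with $h=-f'$, $\nu$ the unit mass at zero, and $\mu=\nu-f\,d\phi/2\pi$. Convolution on the circle agrees with convolution on the line because $kR\le\pi$.

For (c), let $h$ be even, continuous, nonconstant and nonincreasing on $[0,\pi]$. Integration by parts gives
$$mh_m=\frac1\pi\int_0^\pi\sin m\phi\,(-dh).$$
Since $|\sin m\phi|<m\sin\phi$ on $(0,\pi)$ for $m\ge2$, we obtain $|h_m|<h_1$.

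The coefficients $f_m=\langle|s_m|^2\rangle$ are nonnegative, so $0\le f_m<f_1<1$ for $m\ge2$. If one of these is positive, then $f_m(1-f_m)^{k-1}>f_1(1-f_1)^{k-1}$ for all large $k$, and $P_k^*$ cannot be nonincreasing. If $f_1+f_2\ge1$, then $f_2(1-f_2)\ge f_1(1-f_1)$, and the same conclusion holds from $k=2$ on. If all higher coefficients vanish, $P_k^*$ is a positive multiple of $\cos\phi$. ∎

### Comparing two solutions of the network

Equation (3) is an ordinary differential equation on pairs of continuous functions. Its solutions are bounded, and $0\le q<q_+$. Take two solutions with the same cue and incoming traces $p,\tilde p$. Put
$$v=u-\tilde u,\qquad z=q-\tilde q,\qquad G=\int_0^1F'(\tilde u+\lambda v)\,d\lambda\ge0 .$$
The factor $G$ is positive exactly where at least one solution is active. Subtraction gives
$$\begin{aligned}\tau_u\partial_tv&=-v+w*[(1+\tilde q)Gv+F(u)z],\\ \tau\partial_tz&=-(1+\beta F(u))z+\beta(q_+-\tilde q)Gv.\end{aligned}\tag{9}$$

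Regard Eq. (9) as a linear system on $C\times L^1$. Its generator is bounded, so its propagator $\Phi(t,s)$ is defined and norm-continuous for all $s,t\in[0,T]$. Separate the passively decaying part of $z$ by setting
$$z_0=(p-\tilde p)\exp\Big(-\frac1\tau\int_0^t(1+\beta F(u))\,ds\Big),\qquad\sigma=\frac{F(u)z_0}{\tau_u}.$$
Variation of constants gives
$$(v,z-z_0)(t)=\int_0^t\Phi(t,s)\,(w*\sigma(s),0)\,ds,\tag{10}$$
and therefore
$$\sup|v|\le C\int_0^T\!\!\int F(u)\,|p-\tilde p|\,dx\,dt .\tag{11}$$
Either solution can play the role of $u$. In particular, a trace on neurons that never fire has no effect on activity.

### A reflection principle for facilitation

We prove Theorem 2 by comparing a solution with its mirror image, as in the method of moving planes [16]. Say that $h$ *leans right* of $\psi$ if $h(\psi+x)\ge h(\psi-x)$ for $0<x<\pi$.

**Lemma 2.** *If the incoming trace leans right of $\psi$ and the target lies in $[\psi,\psi+\pi]$, then $u$ and $q$ lean right of $\psi$ throughout the trial. If the target lies in the open arc, the inequality for $u$ is strict for $t>0$.*

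*Proof.* Rotate so that $\psi=0$, and let $(\tilde u,\tilde q)$ be the mirror image. Then $v,z$ are odd and satisfy Eq. (9), with the difference of the two cues as an added forcing. This forcing is nonnegative on $(0,\pi)$. It is positive during the cue if the target lies in the open arc.

On odd functions, convolution with $w$ is integration over $(0,\pi)$ against $K(x,y)=w(x-y)-w(x+y)$. Since $W'>0$,
$$c_0\sin x\sin y\le K(x,y)\le C\sin x\sin y .\tag{12}$$
Every coefficient other than the two decay rates is now nonnegative. Integrating factors remove the decay terms, and Picard iteration shows that nonnegative data and forcing give a nonnegative solution. Positive forcing or positive initial $v$ gives $v>0$ thereafter. ∎

We call the last argument the *positivity principle*.

Applying Lemma 2 about every admissible axis shows that $u^\circ$ and $q^\circ$ are even and nonincreasing on $[0,\pi]$. By Eq. (12), so is the recurrent input. The cue then gives $\partial_xu^\circ<0$ on $(0,\pi)$ for $t>0$. By the second line of Eq. (9), $q^\circ(\cdot,T)$ decreases strictly on $[0,A]$, and it vanishes beyond $A$.

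Now take target $0$. Let $p$ be any trace that is even about $\Delta\in(0,\pi)$ and decreases with distance from $\Delta$, strictly where it is positive. Put $Z=\int e^{ix}u(x,T)\,dx$. The axis $\psi=0$ gives $\operatorname{Im}Z\ge0$. The axis $\psi=\Delta-\pi$ gives $\operatorname{Im}(e^{-i\Delta}Z)<0$. Hence $0\le\arg Z<\Delta$.

If $F(u^\circ)p\equiv0$, then Eq. (11) gives $u=u^\circ$, and the error is zero.

Conversely, suppose the error is zero. The mirror difference $v$ about $0$ then vanishes at time $T$, which forces $F(u)z\equiv0$ on $(0,\pi)$. On this interval $z>0$ wherever $p>0$, so $F(u)p=0$ there. Both $F(u)$ and $p$ lean right, so $F(u)p=0$ everywhere. Equation (11) gives $u=u^\circ$, and thus $F(u^\circ)p\equiv0$.

For $p=\delta q^\circ(\cdot-\Delta,T)$, this product vanishes exactly when $\Delta\ge2A$. This proves Theorem 2. ∎

### Passing a perturbation across the bump

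Assume the hypotheses of Theorem 3, and let $t_*$ be the time of greatest width. For two solutions with target $0$, let $\mathcal A$ be the set of neurons active at some time in either one. Write $e,\tilde e$ for their errors.

**Lemma 3.** *Let $\omega>0$ be sufficiently small, and suppose that:*

*(i) both $u$ and $\tilde u$ are within $\omega$ of $u^\circ$, $\mathcal A\subset[-A-\omega,A+\omega]$, and $p,\tilde p\le\omega$ on $[-A+\omega,A-\omega]$;*

*(ii) on $\mathcal A$, the difference $p-\tilde p$ is nonnegative and vanishes for $x<A-\omega$.*

*Then $e\ge\tilde e$, and $z(x,T)\le0$ for all $x\in\mathcal A$ with $x\le-A+\omega$. Suppose also that $p(y)>\tilde p(y)$, where $\pm y$ are active at $t_*$ in both solutions. Then $e>\tilde e$ and $z(-y,T)<0$.*

*Proof.* All $o(1)$ terms tend to zero with $\omega$, uniformly over such pairs. We have $u^\circ(\pm A,t)<\kappa$ for $t\ne t_*$. By compactness, neurons within $\omega$ of $\pm A$ can be active only at times $t_*+o(1)$. Thus $\sigma$ is nonnegative and supported within $o(1)$ of $(A,t_*)$.

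Next, $F(u)\to F(u^\circ)$ and $G\to F'(u^\circ)$ uniformly. Also $\tilde q-q^\circ=O(\omega)$ on $[-A+\omega,A-\omega]$, and $F'(u^\circ)=0$ outside $[-A,A]$. Hence $\tilde qG\to q^\circ F'(u^\circ)$ in $L^1$, uniformly in time. It follows that $\Phi$ converges in norm to the propagator $\Phi^\circ$ of the linearization about the isolated trial.

With $S(t)=\int_0^t\!\int\sigma$, Eq. (10) becomes
$$(v,z-z_0)(t)=S(t)\,\big[\Phi^\circ(t,t_*)\,(w(\cdot-A),0)+o(1)\big].\tag{13}$$
Whenever a neuron within $\omega$ of $-A$ is active, we therefore have
$$v=S(t)\,[w(2A)+o(1)]\le0$$
at that neuron. Its value of $z$ starts at zero, so the second line of Eq. (9) gives $z(x,T)\le0$.

Let $V$ be the first component of $\Phi^\circ(T,t_*)(w(\cdot-A),0)$. The linearization has even coefficients, so its odd part evolves separately. That part starts from $K(x,A)/2>0$. The positivity principle gives $\int V\sin x\,dx>0$. The first harmonics $Z,\tilde Z$ of the two solutions tend to the positive number $Z^\circ=\int u^\circ(x,T)\cos x\,dx$, and Eq. (13) gives
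$$\operatorname{Im}\big(Z\overline{\tilde Z}\big)=S(T)\Big[Z^\circ\!\int V\sin x\,dx+o(1)\Big].$$
Hence $e\ge\tilde e$. Under the extra hypothesis, $S(t_*)>0$ and $G(-y,t_*)>0$, so both inequalities are strict. ∎

**Iterating the lemma.** Fix such an $\omega$, with $\omega<A$ and $2kA+\omega<\pi$. Compare a session with the same session when cue $0$ is withheld. Suppose that every cued trial $0,\dots,k$ satisfies (i) in its own coordinates and is active only within $A+\omega/2$ of its target. Suppose also that all steps are at least $2A-\omega/2$ and sum to less than $\pi$.

Then only consecutive trials have overlapping active sets. Each overlap lies within $\omega$ of the left edge of the earlier bump and of the right edge of the later one.

Trial $0$ raises the trace exactly on its active set. Apply Lemma 3 on trials $1,\dots,k$, exchanging the roles of the two sessions each time. This gives
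$$(-1)^{k-1}(e_k-\tilde e_k)\ge0 .\tag{14}$$
The inequality is strict if all steps equal $d$ and the neurons at $\pm d/2$ from each cued target are active at $t_*$.

**Proof of Theorem 3(a).** Write $d=2A-\zeta$. No neuron is near threshold at small times, and $\partial_xu^\circ<0$ near $x=A$ afterward. Hence, for small $\zeta$,
$$u^\circ(x,t)\le\kappa-c_0\zeta\quad(|x|\ge A+\zeta),\qquad u^\circ(\pm d/2,t_*)\ge\kappa+c_0\zeta .\tag{15}$$
Suppose all earlier trials were active only within $A+\zeta$ of their targets. The current trace then vanishes on $[-A,A-2\zeta]$. On $[A-2\zeta,A]$ we have $F(u^\circ)=O(\zeta)$, so Eq. (11) gives $u-u^\circ=O(\zeta^2)$.

By Eq. (15), the current trial is also active only within $A+\zeta$, and $\pm d/2$ are active at $t_*$. By induction this holds in both sessions. For small $\zeta$, Eq. (14) applies and is strict.

**Proof of Theorem 3(b).** Fix a small $\zeta\le\omega/(4k)$. Every trace is at most $\delta q_+$, so $u-u^\circ=O(\delta)$ on every cued trial. For small $\delta$, condition (i) holds, activity stays within $A+\omega/(8k)$ of the target, and $\pm d/2$ are active at $t_*$.

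Condition on $\theta_0-\theta_k=kd$. By Eq. (11), the two sessions can differ on trial $k$ only if a time-ordered chain of overlapping active sets leads from trial $0$ to trial $k$. Each link spans at most $2A+\omega/(4k)$, while $kd\ge2kA-\omega/4$. The chain must therefore use all $k$ steps. These sum to $kd$, and each is at least $2A-\omega/2$.

Thus Eq. (14) holds for every target sequence. By continuity it is strict near equal spacing, an event of positive probability. Finally, $\tilde e_k$ does not depend on $\theta_0$, and reflection symmetry makes its conditional mean zero. Averaging proves the claim. ∎

### The limit of long delays

We prove Theorem 4. Put $\ell=2A_\infty$.

**Shape of $b$.** As a limit of the isolated trial, $U$ is even and nonincreasing on $[0,\pi]$. Differentiating its stationary equation and using Eq. (12) gives $-U'(x)\ge c_0\sin x$. Hence $Q=\beta q_+F(U)/(1+\beta F(U))$ decreases strictly where it is positive.

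The proof of Theorem 2 now gives $0\le b(\Delta)\le\Delta$ on $[0,\pi]$ and $b=0$ on $[\ell,\pi]$. The function $b$ is odd. At each time, the first harmonic of $u$ is Lipschitz in $p$, and it converges uniformly to a positive multiple of $e^{i\vartheta(p)}$. So $\vartheta$ is uniformly continuous and $b$ is continuous.

**The bias survives the delay.** Suppose $b(\Delta)=0$ for some small $\Delta>0$. The mirror differences $(v,z)$ about $0$ then decay exponentially. The coefficients of their equation converge uniformly to those of the linearization at $(U,Q)$. On $(0,\pi)$, that linearization has the nonnegative stationary solution $(v_*,z_*)=(-U',-Q')$.

Fix any $\lambda>0$. We claim that for small $h>0$,
$$e^{-\lambda t}\big(v_*,\,(z_*-h)_+\big)$$
is a subsolution at all large times. Divide both equations by $e^{-\lambda t}$.

- In the first equation, Eq. (12) bounds the right side below by $-(Ch+o(1))\sin x$. The left side is at most $-\lambda\tau_uc_0\sin x$.
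- In the second, the left side is nonpositive. The right side is nonnegative where $z_*\le h$, and is at least $h-o(1)$ elsewhere.

This proves the claim.

The trace overlaps the isolated bump, so $v\not\equiv0$ by the proof of Theorem 2. At a fixed large time, Eq. (12) then gives $v\ge c_0\sin x$, while $v_*\le C\sin x$. At that time $z>0$ on the compact set $\{z_*\ge h\}$, because $Gv>0$ there. A small multiple of the subsolution thus lies below $(v,z)$, and stays below by the positivity principle. Since $\lambda$ was arbitrary, this contradicts exponential decay. Hence $b\not\equiv0$.

**The relay.** Settling and the uniform continuity of $\vartheta$ give
$$e_j=b(r_{j-1}-\theta_j)+o(1)$$
uniformly as $T_D\to\infty$. Define $\Delta_0=r_{-1}-\theta_0$ and $\Delta_j=\theta_{j-1}-\theta_j+b(\Delta_{j-1})$. Then $e_k=b(\Delta_k)+o(1)$.

Each new target is uniform and independent of the past, so $\Delta_0,\dots,\Delta_k$ are independent and uniform. Summing their definitions gives
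$$\theta_0-\theta_k=\Delta_k-b(\Delta_0)+\sum_{j=1}^{k-1}[\Delta_j-b(\Delta_j)].$$
The left side is independent of $\Delta_0,\dots,\Delta_{k-1}$. Solving for $\Delta_k$ proves Eq. (4).

Let $\nu$ be the law of $b(\Delta)$ for uniform $\Delta$. Let $\mu$ be the law of $\Delta-b(\Delta)$ minus the uniform law. Both are even. Since $b$ has mean zero,
$$B_k^\infty=b*\nu*\mu^{*(k-1)}.$$
The map $\Delta\mapsto\Delta-b(\Delta)$ sends $[-\ell,\ell]$ into itself and fixes the rest of the circle. So $\mu$ is supported in $[-\ell,\ell]$, as are $b$ and $\nu$. It has mass zero, and it is nonzero because $\int|x|\,d\mu=-\mathrm E|b|<0$.

As $(k+1)\ell<\pi$, the convolution does not wrap around the circle. Lemma 1 gives Eq. (5) and the sign changes, which persist under uniform approximation. ∎

### Networks that settle

We use the principle of linearized stability for a circle of equilibria [17]. If zero is a simple eigenvalue of the linearization, and the remaining spectrum lies in $\operatorname{Re}\lambda\le-c_0$, then nearby solutions remain nearby and converge to points of the circle at a uniform exponential rate. By continuous dependence, the network settles for small $\delta$ whenever the isolated trial converges to such a bump.

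For narrow examples, fix a small $a$ and choose $\cos2a<J<\sin(2a)/(2a)$. Put $U=2\sin a\cos x-2aJ$ and $\kappa=U(a)>0$. This is a stationary bump for a step rate, no facilitation, and $w=\cos x-J$.

Replace the step by a sufficiently steep admissible $F$, and take $\beta$ and $q_+$ small. Adjust the two coefficients of $w$ slightly so that $U$ stays stationary. In the step limit, the finite-rank operator $v\mapsto w*(F'(U)v)$ has the simple eigenvalue $1$. Its other eigenvalues are $0$ and $1+2w(2a)/(1-\cos2a)<1$. The spectral condition therefore holds by perturbation, with the neutral eigenvalue fixed by rotation symmetry.

A brief cue $I=\tau_uU/T_C$ brings every admissible initial state close to this bump. The network settles, and $A_\infty$ is as close to $a$ as desired.

### Explicit solution of the low-dimensional model

We prove Theorem 5. The function $g$ is Lipschitz, is $C^1$ except at $\pm2a$, and has $g'(0)>0$. Gronwall's inequality gives $\theta,\xi=\theta_j+O(\delta)$ on trial $j$.

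Compare Eq. (6) with a session in which the trace of trial $0$ is omitted. By induction, the differences on trial $j\ge1$ are $O(\delta^j)$. For almost every target sequence, dividing them by $\delta^j$ and letting $\delta\to0$ gives $H_j\,(y,y_q)$. Here
$$\dot y=(1-\rho)e^{-t/\tau}+g'(0)(1-e^{-t/\tau})(y_q-y),\qquad\tau\dot y_q=(1+\beta)(y-y_q),$$
with zero data at $T_C$, and
$$H_j=\rho^{j-1}g(\theta_0-\theta_j)+\gamma\sum_{0<i<j}\rho^{j-i-1}g'(\theta_i-\theta_j)H_i,\qquad \gamma=y_q(T).$$
The forcing and the off-diagonal coefficients of the linear system are positive. Hence $\gamma>0$ and $\alpha=y(T)>0$.

Let $h_j(\phi)=\mathrm E[H_j\mid\theta_0-\theta_j=\phi]$. Averaging over the intermediate targets gives $h_1=g$ and
$$h_{j+1}=\rho h_j+\frac{\gamma}{2\pi}\,g'*h_j .$$
The comparison session has conditional mean error zero, so dominated convergence proves Eq. (7).

To find the two-back curve, let $c(x)=\cos x-\cos a$ for $|x|<a$, extended by zero to the real line. Then $g=g_0[c(\cdot-a)-c(\cdot+a)]$. Put
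$$N(s)=-(c*c)'(s)=\int_0^a\sin y\,[c(s-y)-c(s+y)]\,dy .$$
This function is odd, positive on $(0,2a)$, and zero for $s\ge2a$. Convolving on the line and wrapping onto the circle gives, for $0<\phi<\pi$,
$$g_0^{-2}(g'*g)(\phi)=2N(\phi)+N(2a-\phi)+N(2\pi-2a-\phi).\tag{16}$$

For $\phi\le2a$, every term is nonnegative, as is $g$. For $\phi>2a$, the direct term $\rho g$ vanishes. The curve then has the sign of
$$N(2\pi-2a-\phi)-N(\phi-2a).$$
This proves the interval of repulsion for $a<\pi/3$. For $a\le\pi/4$, the last term of Eq. (16) is absent. The negative lobe then has height $\max N$, and the positive lobe has height between $2\max N$ and $3\max N$, as stated in the Discussion.

Finally, let $a\ge\pi/3$. Write $\bar a=\pi-2a$ and $\phi=\pi-t$, with $0<t<\bar a$. Direct integration gives
$$N'(s)=\tfrac12\big[(2a-s)\cos s-\sin(2a-s)\big],\qquad0\le s\le2a .$$
Since $\bar a+t<2a$, it follows that
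$$N(\bar a+t)-N(\bar a-t)=(4a-\pi-2\sin2a)\cos\bar a\,\sin t+\sin\bar a\,(\sin t-t\cos t).$$
The last term is positive and of order $t^3$. The expression is therefore negative for some $t$ exactly when $4a-\pi-2\sin2a<0$. This function of $a$ is strictly increasing, and its zero is $a_c$. ∎
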